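# Instance-optimal Likelihood-free Computation of the Model Evidence with the Jensen–Shannon Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Scoring criteria for likelihood-free model choice are surrogates for the model evidence. We determine how many simulations it takes to compute the evidence itself, and hence the Bayes factor, for each simulator with categorical output and each data set. If nothing is known about how the simulator depends on its parameter, the answer is an entropy functional of the JSD-Razor of Corander, Remes and Koski, evaluated at the sample sizes 1, 2, 4, … One algorithm, without tuning, attains this cost. It returns exact posterior draws and a Bayes factor estimate whose ratio to the truth has an exact F distribution. The lower bound covers all adaptive procedures. For a fixed alphabet it matches within a factor ln ln *n*, and within a constant, up to relabeling of the parameters, when the observed frequencies are bounded below. If a modulus of continuity is known, a second explicit formula gives the cost within a squared logarithm. The results are nonasymptotic and require neither identifiability nor correct specification.

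## 1. Introduction

Bayesian model choice rests on the evidence, the prior mean of the likelihood. For a simulator-based model the likelihood is unavailable, and Bayes factors obtained by approximate Bayesian computation (ABC) can be misleading; see Didelot et al. (2011) and Robert et al. (2011). For categorical data, Corander et al. (2022) replaced the Kullback–Leibler divergence in the razor of Balasubramanian (1997) by the Jensen–Shannon divergence (JSD). Their JSD-Razor bounds the evidence from above, and its Laplace expansion gives a scoring criterion for regular models. This leaves open what it costs to obtain the evidence itself.

Here we answer that question for each individual simulator, with or without a known modulus of continuity. In the second case the JSD-Razor turns out to determine the optimal cost. The lower bounds allow parameters to be chosen in any adaptive way. They therefore cover Bayesian optimization, sequential ABC, and neural methods such as those of Gloeckler et al. (2026) and Chatha et al. (2026), whenever these must be accurate on the whole class of simulators in question. We know of no earlier bounds of this kind for the evidence.

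The closest algorithmic work is as follows. Lazy ABC (Prangle, 2016) abandons unpromising simulations and reweights the rest, keeping the ABC target. Forrow and Baker (2021) optimize the allocation of complete simulated data sets. Chang et al. (2025) obtain exact MCMC from the unbiased Poisson estimator of Glasser (1962), which is nonnegative when at least a full data set is simulated per proposal. We use that estimator, and the gamma estimator of Huber (2017).

Our entropy term is analogous to the gap entropy of best-arm identification (Chen and Li, 2016; Chen et al., 2017; Aronow et al., 2026). From that work we take two ideas: allocating error probabilities in proportion to cost, and combining a Kraft-type inequality with Gibbs' inequality. Lee and Valiant (2021) reduce adaptive sampling of many coins to stopping rules for one coin, as we also do. Section 6 is modeled on the instance-dependent theory of certified Lipschitz optimization of Bachoc et al. (2021).

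## 2. Simulator-based Models and the Cost of the Evidence

This section fixes the notation and defines what it means to compute the evidence from simulations.

### 2.1 Categorical Simulators and the Two Razors

Let $\mathbb P$ be the set of distributions on $k\ge2$ categories. The data $\mathbf D$ consist of $n$ observations with counts $\mathbf n=(n_1,\dots,n_k)$ and empirical distribution $Q=(q_1,\dots,q_k)$.

A *simulator* is a measurable map $\theta\mapsto P_\theta\in\mathbb P$ on a standard Borel space $\Theta$ with prior $\Pi$. Latent variables shared by all observations, such as a population history, may be included in $\theta$. Put

$$L(P)=e^{-nD_{\rm KL}(Q,P)},\qquad Z=\int L(P_\theta)\,d\Pi,\qquad R_t=\int e^{-2tD_{\rm JS}(Q,P_\theta)}\,d\Pi .$$

Here $D_{\rm JS}(P,P')$ is the mean of the Kullback–Leibler divergences from $P$ and $P'$ to their midpoint. The evidence equals $e^{-nH(Q)}Z$, where $H$ is the Shannon entropy, so a Bayes factor is a ratio of two values of $Z$. The quantity $R_t$ is the JSD-Razor at sample size $t$, with a general prior. The simulator under study is always assumed to have $Z>0$.

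### 2.2 Procedures

A *procedure* knows $\mathbf D$ and $\Pi$ and may randomize. At each step it either chooses any $\theta$ and receives one fresh draw from $P_\theta$, or stops, with or without an answer. Let $N$ be the number of draws, and let $\nu(A)$ be the expected number of draws at parameters in $A$.

An answer is *right* if it lies in $[Z/2,2Z]$. A procedure is *valid* on a class of simulators if, on each of them, it returns a wrong answer with probability at most $1/4$. It *solves* a simulator if it returns a right answer with probability at least $3/4$. Truncation preserves validity. Hence lower bounds on $EN$ also bound the fixed budget needed to solve a simulator.

Write $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. We consider the class $\mathcal F$ of all simulators and, for a known metric $\varrho$ on $\Theta$, the class

$$\mathcal F_\varrho=\{\text{simulators with }h(P_\theta,P_{\theta'})\le\varrho(\theta,\theta')\text{ for all }\theta,\theta'\}.$$

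The positive constants $c,C$ may change from line to line and are universal unless stated otherwise.

## 3. Bounds for the Jensen–Shannon Divergence and the Likelihood

We first recall some properties of the JSD. We then bound the effect of a change of simulator on a procedure and on the likelihood.

### 3.1 The Divergence

The square root of $D_{\rm JS}$ is a metric (Endres and Schindelin, 2003). With $\Delta=\sum_i(p_i-p_i')^2/(p_i+p_i')$ we have

$$\tfrac14h^2\le\tfrac14\Delta\le D_{\rm JS}\le h^2\le D_{\rm KL},\qquad D_{\rm JS}\le\tfrac12D_{\rm KL};\tag{1}$$

see Topsøe (2000) and Corander et al. (2022). In particular $Z\le R_t$ for $t\le n$.

**Lemma 1.** *Let $\widehat P$ be the empirical distribution of $m$ independent draws from $P$. Then $Ee^{mD_{\rm JS}(\widehat P,P)}\le2^{k-1}$. The same holds, with $P=Q$, for draws from $\mathbf D$ without replacement.*

**Proof.** Agrawal (2020, Theorem I.3) shows that $Ee^{tD_{\rm KL}(\widehat P,P)}\le(1-t/m)^{-(k-1)}$ for $0\le t<m$. Take $t=m/2$ and use (1).

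The second claim follows as in Hoeffding (1963). Draw $m$ indices with replacement and complete the distinct ones at random to a set of size $m$. Given this set, the empirical distribution of the draws has mean equal to that of the set. Now apply Jensen's inequality. ∎

### 3.2 Changing the Simulator

**Lemma 2.** *Suppose that the event of stopping with an answer in a given set has probability at least $3/4$ under $(P_\theta)$ and at most $1/4$ under $(P'_\theta)$. Then, with $\nu$ computed under the first simulator,*

$$\int h^2(P_\theta,P'_\theta)\,d\nu\ge1/64 .$$

**Proof.** Let $V$ be the sum of $h^2(P_\theta,P'_\theta)$ over the draws. Abort the procedure just before a draw that would take this sum above $1/16$.

One draw has Hellinger affinity $1-h^2/2$. At any finite horizon, backward induction shows that with remaining budget $b$ the remaining transcript has affinity at least $1-b/2$. The two laws of the aborted run are therefore within $\sqrt{1-(31/32)^2}\le1/4$ in total variation. Letting the horizon grow gives $3/4-\Pr(V>1/16)\le1/2$. Thus $EV\ge1/64$. ∎

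The lemma applies whenever a valid procedure solves $(P_\theta)$ and $(P'_\theta)$ is in the class, with $Z'\notin[Z/4,4Z]$.

### 3.3 Sensitivity of the Likelihood

Let

$$L_r(P)=\max\{L(P'):h(P,P')\le r\},\qquad U(r)=\int L_r(P_\theta)\,d\Pi .$$

The function $U$ is continuous and nondecreasing, with $U(0)=Z$.

**Lemma 3.** *If $r\le n^{-1/2}$ and $\epsilon\le1/4$, the oscillation of $L$ on the $h$-ball of radius $\epsilon r$ about $P$ is at most $10\sqrt k\,\epsilon L_r(P)$.*

**Proof.** For $z\in\mathbb R^k$ put $\widetilde L(z)=\prod_i(z_i^2/q_i)^{n_i}e^{n_i-nz_i^2}$, a factor with exponent $n_i=0$ being read as one. Then $\widetilde L(z)\le L\big((z_i^2/\|z\|^2)_i\big)$, with equality on the unit sphere. Hence $\widetilde L\le L_r(P)$ within distance $r/2$ of $\sqrt P$.

By the arithmetic-geometric mean inequality,

$$\partial_i^2\widetilde L=\Big(\frac{4n_i^2-2n_i}{z_i^2}+4n^2z_i^2-8nn_i-2n\Big)\widetilde L\ge-6n\widetilde L .$$

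From a point within $r/4$ of $\sqrt P$, take a step of length $r/4$ in coordinate $i$, in the direction of increase. Taylor's formula gives

$$\tfrac r4|\partial_i\widetilde L|\le(1+\tfrac3{16}nr^2)L_r(P).$$

So $\|\nabla\widetilde L\|\le5\sqrt kL_r(P)/r$ at such points, and the claim follows. ∎

**Lemma 4.** *Let a procedure be valid on $\mathcal F$ or on $\mathcal F_\varrho$ and solve a simulator in that class. Let $A\ge1$ and $r=16A\sqrt{k/n}$. If $U(r)\le AZ$, then $EN\ge1/(128r^2)$.*

**Proof.** If $r>1$, apply Lemma 2 to a constant simulator with $Z'=0$.

Otherwise number the categories so that $n_1\ge n/k$. Rotate the first two coordinates of $\sqrt{P_\theta}$ through an angle $s\in[0,r]$, and square the coordinates to obtain $P^s_\theta$. This simulator is in the class, and $h(P_\theta,P^s_\theta)\le r$.

As a function of $s$, $L(P_\theta^s)$ is proportional to $\cos^{2n_1}(\phi+s)\sin^{2n_2}(\phi+s)$ for some $\phi$. Its negative logarithm has second derivative at least $2n_1$ on each of the at most two quadrants met. Comparison with a Gaussian integral gives

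$$\int_0^rL(P_\theta^s)\,ds\le2\sqrt{\pi k/n}\;L_r(P_\theta).$$

Integrating over $\theta$ shows that some $s$ has $Z'\le\sqrt\pi Z/8<Z/4$. Apply Lemma 2. ∎

## 4. Exact Computation based on the JSD-Razor

In this section we construct an exact sampler and bound its cost by the values of the JSD-Razor.

### 4.1 Definition of the Razor Profile and Outline

Let $t_j=2^j$ for $0\le j\le J=\lfloor\log_2n\rfloor$. For a nonnegative vector $x$ with sum $|x|$, put

$$\Psi(x)=\sum_jx_j\ln\frac{e|x|}{x_j}=|x|\,\{1+H(x/|x|)\}.$$

This function is concave, homogeneous of degree one, and increasing in each coordinate. The entropy bound for mixtures gives $\Psi(x+y)\le2\Psi(x)+2\Psi(y)$. Define the *razor profile* $a$ and the *complexity* $\mathcal C$ by

$$a_j=t_jR_{t_j},\qquad \mathcal C=\Psi(a)/Z.\tag{2}$$

**Theorem 5.** *For every integer $T\ge2$ there is a procedure with the following properties on every simulator with $Z>0$.*

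1. *It returns $T$ independent draws from the exact posterior of $\theta$.*
2. *It returns an unbiased estimate $\widehat Z$ such that $(T-1)Z/\widehat Z$ has the ${\rm Gamma}(T,1)$ distribution.*
3. *Its cost satisfies $EN\le Ck^3T\,\mathcal C$.*

*For $T=16$ it is valid on $\mathcal F$ and solves every such simulator.*

The proof has three steps. We show that early rejection can be made free of bias, let the rejection tests learn their own error probabilities, and then sum the cost.

### 4.2 Step One: Exact Acceptance after Screening

Let $\psi(m)=m^me^{-m}/m!$, with $\psi(0)=1$. We use the elementary facts that $\sqrt m\,\psi(m)$ increases and that

$$0\le\ln\frac{\psi(m-1)}{\psi(m)}\le\frac1m,\qquad {\rm Mult}(\mathbf n;P)=L(P)\,\frac{\prod_i\psi(n_i)}{\psi(n)},\tag{3}$$

where ${\rm Mult}$ is the multinomial probability.

A *screening* is a test on $u\le n/(9k)$ symbols which the first $u$ entries of a random permutation of $\mathbf D$ fail with probability at most $1/8$. Let $\mathcal E$ be the set of sequences that pass it and whose counts $Y$ satisfy

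$$Y_i\le n_i\ \text{ for all }i,\qquad\prod_i\psi(n_i-Y_i)\le e\prod_i\psi(n_i).\tag{4}$$

Let $\sigma$ be the probability that the random permutation starts with a sequence in $\mathcal E$. This number is computed without simulation.

A *trial* at $P$ draws up to $u$ symbols and rejects as soon as they fail the screening or (4). Otherwise it makes a Poisson number of further draws, with mean $(k+1)(n-u)$. If their counts are $M_i$, it accepts with probability

$$\alpha=\frac1{6\sigma}\,\frac{\psi(n)}{\psi(n-u)}\,\frac{G}{\prod_i\psi(n_i)},\qquad G=\prod_i{\rm Bin}\Big(n_i-Y_i;\,M_i,\frac1{k+1}\Big).$$

**Lemma 6.** *We have $\alpha\le1$, and the trial accepts with probability exactly $L(P)/6$.*

**Proof.** For the random permutation, let $\xi_s$ be the number of copies of the $s$th symbol that remain just before it is drawn. Then $E(1/\xi_s)\le k/(n-u)$. By (3),

$$\sum_i\ln\frac{\psi(n_i-Y_i)}{\psi(n_i)}\le\sum_{s\le u}\frac1{\xi_s}.$$

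The right side has mean at most $ku/(n-u)<1/8$. Markov's inequality gives $\sigma\ge3/4$.

The probability ${\rm Bin}(m;M,1/(k+1))$ is largest at $M=(k+1)m$. There it equals

$$\psi(m)\psi(km)/\psi((k+1)m)\le\psi(m)\sqrt{1+1/k}.$$

So $G\le e^{3/2}\prod_i\psi(n_i)$ by (4), and $\alpha\le e^{3/2}/4.5<1$.

Poisson thinning gives $E(G\mid Y)=\psi(n-u)\,{\rm Mult}(\mathbf n-Y;P)$. Moreover,

$$E\{1_{\mathcal E}\,{\rm Mult}(\mathbf n-Y;P)\}=\sigma\,{\rm Mult}(\mathbf n;P),$$

since both sides are the probability that $n$ draws from $P$ start in $\mathcal E$ and have counts $\mathbf n$. Now use (3). ∎

### 4.3 Step Two: Screening by the JSD

The procedure keeps a vector $x$, initially $x_j=t_j$. Before each trial it computes the block lengths

$$m_j=\big\lceil8t_j\{k+\ln(e|x|/x_j)\}\big\rceil .$$

Let $j^*\le J$ be the first index with $m_0+\dots+m_{j^*}>n/(9k)$. The screening uses consecutive blocks of lengths $m_0,\dots,m_{j^*-1}$. Block $j$ passes if its empirical distribution satisfies

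$$D_{\rm JS}(Q,\widehat P)\le1/(8t_j).$$

By Lemma 1, a random permutation of $\mathbf D$ fails some block with probability at most $\sum_j2^{k-1}e^{-k-1}x_j/|x|<1/8$. So this is a screening.

The procedure draws $\theta\sim\Pi$ and runs the trial at $P_\theta$. The trial *reaches* level $j\le j^*$ if it passes all blocks before $j$. After the trial, $t_j$ is added to $x_j$ for each level reached. The procedure stops at the $T$th acceptance.

If block $j-1$ passes, the triangle inequality for $\sqrt{D_{\rm JS}}$ gives

$$8t_{j-1}D_{\rm JS}(\widehat P,P_\theta)\ge2t_jD_{\rm JS}(Q,P_\theta)-1 .$$

Since $m_{j-1}\ge8kt_{j-1}$, Lemma 1 and Jensen's inequality show that the exponential of the left side has mean at most 2. Hence, given all earlier trials,

$$\Pr(\text{the trial reaches level }j)\le6R_{t_j}.\tag{5}$$

For $j=0$ this holds because $R_1\ge1/4$.

### 4.4 Step Three: The Total Cost

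**Proof of Theorem 5.** By Lemma 6, given the past, a trial accepts a parameter in $A$ with probability $\frac16\int_AL(P_\theta)\,d\Pi$. This proves part 1. It also shows that the number $W$ of trials is negative binomial with mean $6T/Z$.

Let $\Gamma$ be a sum of $W$ independent standard exponential variables, and put $\widehat Z=6(T-1)/\Gamma$. Thinning of a Poisson process shows that $Z\Gamma/6$ is ${\rm Gamma}(T,1)$, which proves part 2. For $T=16$, Chebyshev's inequality bounds the probability of a wrong answer by $16/8.5^2<1/4$. If $Z=0$, the procedure never answers.

Let $S$ be the sum of $m_j$ over all trials and all levels reached. The Poisson stage has mean cost at most $9k(k+1)(m_0+\dots+m_{j^*})$, so $EN\le Ck^2ES$.

Let $N_j$ trials reach level $j$, so that the final vector is $x_j^*=t_j(N_j+1)$. The $s$th of these trials has $x_j=st_j$ and $|x|\le|x^*|$. Since $m!\ge(m/e)^m$,

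$$S\le Ck\sum_jt_j\sum_{s=1}^{N_j+1}\ln\frac{e|x^*|}{st_j}\le Ck\,\Psi(x^*).$$

By (5), $EN_j\le6R_{t_j}EW$. Together with $Z\le R_{t_j}$, this gives $Ex_j^*\le37Ta_j/Z$. Concavity, monotonicity and homogeneity now yield $E\Psi(x^*)\le37T\mathcal C$. ∎

## 5. Optimality of the Razor Profile

We next show that no valid procedure does better. In this section $\Pi$ has no atoms.

**Lemma 7.** *Suppose that an event as in Lemma 2 has probability at least $3/4$ under $(P_\theta)$, and at most $1/4$ under every simulator with $Z'\ge z$. Then $|a|\le256z\,(EN+n)$.*

**Proof.** Put $w(\theta)=\min\{2n,1/D_{\rm JS}(Q,P_\theta)\}$. Since $\sum_jt_je^{-2t_jy}\le\int_1^{2n}e^{-sy}ds$, we have $|a|\le\int w\,d\Pi$. This settles the case $z>1$.

Otherwise partition $\Theta$, in decreasing order of $w$, into sets $A_1,A_2,\dots$ of mass $z$ and a last set of smaller mass. Replacing $P_\theta$ by $Q$ on a set of mass $z$ gives $Z'\ge z$. By Lemma 2 and (1), each such set satisfies

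$$256\,\nu(A_i)\ge\inf_{A_i}w\ge z^{-1}\int_{A_{i+1}}w\,d\Pi .$$

Sum over $i$, and use $\int_{A_1}w\,d\Pi\le2nz$. ∎

Let $\mu$ be the law of $P_\theta$ for $\theta\sim\Pi$. A *rearrangement* is a simulator with the same $\mu$. It has the same $Z$, $a$ and $\mathcal C$. Rearrangements play the role of permutations of the arms in best-arm identification.

**Theorem 8.** *Let a procedure be valid on $\mathcal F$.*

1. *On every simulator that it solves,*
$$EN\ge\frac{c\,|a|}{kZ}\ge\frac{c\,\mathcal C}{k\{1+\ln(J+1)\}}.$$
2. *Suppose that $\min_iq_i\ge\gamma>0$ and that the procedure solves all rearrangements of a simulator. Then $EN\ge c_\gamma\mathcal C$ on one of them, where $c_\gamma>0$ depends only on $\gamma$.*

**Proof.** For part 1, take $r=80\sqrt{k/n}$. If $U(r)\le5Z$, apply Lemma 4. Otherwise move each $P_\theta$ measurably, by at most $r$, to a point of likelihood at least $0.9L_r(P_\theta)$, and apply Lemma 2. In both cases $EN\ge cn/k$. Lemma 7 with $z=5Z$ then gives the first inequality. The second is $H\le\ln(J+1)$.

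For part 2, constants may depend on $\gamma$; note that $k\le1/\gamma$. Let $N^*$ be the supremum of $EN$ over the rearrangements, and assume that it is finite. Part 1 gives $|a|\le CZN^*$, and $nZ\le2a_J$ gives $nZ\le CZN^*$. If $10Z\ge1$, then $\Psi(a)\le\Psi((t_j)_j)\le Cn\le CnZ$, and we are done. So let $\eta=10Z<1$.

*Removing the labels.* In the *ideal run* with law $\mu$, each new parameter value queried is assigned an independent $P\sim\mu$. We show that this run is a limit of runs on rearrangements.

Identify $(\Theta,\Pi)$ with fair coin tossing by a Borel isomorphism (Kechris, 1995, Theorem 17.41). Fix an integer $B$ and independent fair bits $\xi$ indexed by finite words. Following the scrambling of Owen (1995), set

$$\Phi(\theta)_i=\theta_{B+i}\oplus\xi_{\theta_1\dots\theta_{B+i-1}}.$$

Every such $\Phi$ preserves $\Pi$, so $\theta\mapsto P_{\Phi(\theta)}$ is a rearrangement. Points that differ in their first $B$ digits have independent uniform images. The run on this random simulator therefore agrees with the ideal run until two distinct queried points share $B$ digits. At a fixed horizon $M$, the probability of this tends to zero as $B\to\infty$.

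Let $F_M$ be the event of answering in $[Z/2,2Z]$ within $M$ draws. It follows that in the ideal run

$$E(N\wedge M)\le N^*,\qquad\Pr(F_M)\ge3/4-N^*/M .$$

By the same argument, $\Pr(F_M)\le1/4$ in the ideal run with any law $\mu'$ that has $Z'>4Z$.

*The alternative.* Write $\mu=\eta\mu_*+\mu_0$, where the probability measure $\mu_*$ carries the mass $\eta$ nearest to $Q$. Thus, for some $t_*\ge1$, we have $D_{\rm JS}(Q,P)\le1/t_*$ under $\mu_*$ and $D_{\rm JS}(Q,P)\ge1/t_*$ under $\mu_0$. Here $t_*<\infty$, because $\mu\{Q\}\le Z$. The law

$$\mu'=\tfrac\eta2(\mu_*+\delta_Q)+\mu_0$$

has $Z'\ge5Z$. Define the shells

$$\mathcal S_j=\{P:1/(2t_j)<D_{\rm JS}(Q,P)\le1/t_j\},$$

omitting the lower limit when $j=J$, and put $b_j=t_j\mu_0(\mathcal S_j)$. Then $b_j=0$ for $t_j>t_*$, and

$$b_j\le e^2a_j,\qquad a_i\le\eta t_i+\sum_j2^{-|i-j|}b_j .$$

The entropy of a convolution is at most the sum of the entropies, so $\Psi(a)\le CnZ+C\Psi(b)$. It remains to prove

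$$\Psi(b)\le C|b|+CZN^*.\tag{6}$$

This is immediate if $t_*$ is below the constant $t^0$ of Appendix A, so assume that it is not.

*One parameter.* Let $\mathbf P_\mu$ be the law of an i.i.d. sequence from a random $P\sim\mu$. For a bounded stopping time $\tau$, put $s=E_Q\min(\tau/t_*,1)$. Joint convexity and Lemma A.1 give, for the laws of the stopped sequence,

$$D_{\rm KL}(\mathbf P_\mu^\tau,\mathbf P_{\mu'}^\tau)\le2\eta\int D_{\rm JS}(\mathbf P_P^\tau,\mathbf P_Q^\tau)\,d\mu_*\le CZs .$$

If $s>0$, Lemma A.2 and Gibbs' inequality give

$$\Lambda:=\Psi(b)-(1+\ln C_2)|b|\le C_1\sum_jb_j\lambda_j\le C_1E_\mu\tau/s .$$

If $\Lambda\le0$, then (6) holds. Otherwise every bounded $\tau$ satisfies

$$D_{\rm KL}(\mathbf P_\mu^\tau,\mathbf P_{\mu'}^\tau)\le CZ\,E_\mu\tau/\Lambda.\tag{7}$$

*All parameters.* In the ideal run, each distinct parameter has its own independent stream of symbols. Let $\tau_i$ symbols be read from stream $i$ during the first $M$ draws. The log-likelihood ratio of the transcript is the sum of those of the stopped streams. Given the private randomization and the other streams, $\tau_i$ is a bounded stopping time for stream $i$.

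Summing (7) thus bounds the divergence between the two ideal runs by $CZN^*/\Lambda$. Pinsker's inequality for $F_M$ bounds it below by $1/2-o(1)$ as $M\to\infty$. This proves (6). ∎

Smoothness without known constants does not remove these bounds. If $\Theta\subset\mathbb R^d$ is compact, validity on the simulators with positive polynomial category probabilities implies validity on $\mathcal F$. To see this, approximate a given simulator by such polynomials in $L^1(\Pi+\nu_M)$, where $\nu_M$ counts only the first $M$ draws. The evidences converge, and the laws of the first $M$ steps converge in total variation.

## 6. The Cost when a Modulus of Continuity is Known

With a known modulus, a simulation at one parameter is informative about its neighbors. We now determine how much this saves.

Assume that $\varrho$ is a bounded measurable metric whose closed balls satisfy the doubling condition

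$$0<\Pi(B(\theta,2r))\le\kappa\,\Pi(B(\theta,r)).$$

In this section constants depend on $k$ and $\kappa$ only. Let $r_*$ be the largest $r\le n^{-1/2}$ with $U(r)\le2Z$, and define

$$K(r)=\int\min\Big\{\frac{L_r(P_\theta)}Z,\ \frac1{\Pi(B(\theta,r))}\Big\}\,d\Pi,\qquad\mathcal C_\varrho=\sup_{r\ge r_*}\frac{1+K(r)}{r^2}.\tag{8}$$

The two terms in the minimum correspond to sampling a region at random and to covering it by a grid.

**Theorem 9.**

1. *There is a procedure, valid on $\mathcal F_\varrho$, that on every simulator in $\mathcal F_\varrho$ with $Z>0$ returns a right answer within $C\,\mathcal C_\varrho\ln^2(e\mathcal C_\varrho)$ draws with probability at least $3/4$.*
2. *Every procedure valid on $\mathcal F_\varrho$ has $EN\ge c\,\mathcal C_\varrho$ on every simulator in $\mathcal F_{\varrho/4}$ that it solves.*

We use *$r$-partitions*. Choose a maximal set of centers at mutual distances greater than $r$, and assign each point to a nearest center. The cell $A_v$ of a center $v$ satisfies $B(v,r/2)\subset A_v\subset B(v,r)$.

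**Proof of part 1.** Generate independent pairs $(\theta,V)$, with $\theta\sim\Pi$ and $V$ uniform on $(0,1)$. We decide whether $V\le L(P_\theta)$ by successive refinement, as in the series method of Devroye (1986), using the radii $r_j=2^{-j}$, $j\ge0$.

At level $j$, look for a stored level-$j$ point within $r_j$ of $\theta$. If there is none, store $\theta$ together with the empirical distribution of

$$\big\lceil4r_j^{-2}\{k+\ln(40s^2)\}\big\rceil$$

fresh draws, where $s$ is its serial number among all stored points. Let $\widetilde P$ be the estimate at the point found or stored. Consider the range of $L$ on the $h$-ball of radius $2r_j$ about $\widetilde P$. Accept if $V$ is below this range, reject if it is above, and otherwise go to level $j+1$. Stop at the 80th acceptance, and return 80 divided by the number of pairs used.

By Lemma 1 and (1), with probability at least $39/40$ every stored estimate has $h$-error at most its radius. On this event all decisions are correct. Moreover, a pair reaches level $j$ only if it is *$j$-ambiguous*, meaning that $V$ lies in the range of $L$ on the ball of radius $8r_j$ about $P_\theta$.

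By Chebyshev's inequality, the 80th pair with $V\le L(P_\theta)$ has index in $[40/Z,120/Z]$ with probability at least $19/20$. This proves validity. Put $M=\lfloor120/Z\rfloor$.

Stored level-$j$ points are more than $r_j$ apart, so each cell of an $(r_j/2)$-partition contains at most one. Let $X_j$ be the number of cells that contain a $j$-ambiguous pair among the first $M$. Then

$$EX_j\le\sum_v\min\Big\{1,\ M\int_{A_v}L_{8r_j}(P_\theta)\,d\Pi\Big\}\le CK(9r_j).$$

For the last inequality, note that each $\theta\in A_v$ satisfies $L_{9r_j}(P_\theta)\ge\sup_{\theta'\in A_v}L_{8r_j}(P_{\theta'})$ and $\Pi(B(\theta,9r_j))\le C\Pi(A_v)$.

Let $j_*$ be the first level with $8r_j\le\epsilon r_*$. By Lemma 3, the probability that one of the first $M$ pairs is $j_*$-ambiguous is at most $20\sqrt k\,\epsilon MZ$. Choose the constant $\epsilon$ so that this is at most $1/20$.

We have $j_*\le C\ln(e\mathcal C_\varrho)$. By doubling, $K(r)\le CK(r_*)$ for $\epsilon r_*\le r\le r_*$. Markov's inequality therefore gives, with probability at least $19/20$,

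$$\sum_{j<j_*}r_j^{-2}X_j\le S:=C\,\mathcal C_\varrho\ln(e\mathcal C_\varrho).$$

When all four events occur, at most $S$ points are stored and $N\le CS\ln(eS)$. ∎

**Proof of part 2.** Fix $r>0$ and an $r$-partition. For each center $v$, let $Q_v$ maximize $L$ within $h$-distance $5r/4$ of $P_v$, and put $g_v=\Pi(A_v)L(Q_v)/Z$. On $A_v$ we have $L_r(P_\theta)\le L(Q_v)$. Hence

$$U(r)\le Z\sum_vg_v,\qquad K(r)\le\kappa\sum_v\min(g_v,1).\tag{9}$$

By doubling, the centers split into at most $C_0$ classes, in each of which mutual distances exceed $18r$. For a subset $I$ of one class, define

$$\alpha_v(\theta)=\min\Big\{1,\frac{(9r-\varrho(\theta,v))_+}{8r}\Big\},\qquad y(\theta)=\sqrt{P_\theta}+\sum_{v\in I}\alpha_v(\theta)\big(\sqrt{Q_v}-\sqrt{P_\theta}\big),$$

and set $\sqrt{P'_\theta}=y(\theta)/\|y(\theta)\|$.

We check that $(P'_\theta)\in\mathcal F_\varrho$. The balls $B(v,9r)$, $v\in I$, are disjoint, and $h(Q_v,P_\theta)\le7r/2$ on each. Each $\alpha_v$ has Lipschitz constant $1/(8r)$. For $\theta,\theta'$ in the balls of distinct centers $v,v'$, we have $\alpha_v(\theta)+\alpha_{v'}(\theta')\le\varrho(\theta,\theta')/(8r)$. So $y$ has Lipschitz constant at most $1/4+7/16<1/\sqrt2$. As a convex combination of two nonnegative unit vectors, $y$ has norm at least $1/\sqrt2$, and normalization is $\sqrt2$-Lipschitz on such vectors. This proves the claim.

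The new simulator agrees with the old one outside the balls and differs from it by at most $5r$ inside them. It has $Z'\ge Z\sum_Ig_v$. By Lemma 2,

$$\sum_{v\in I}g_v\ge5\quad\Longrightarrow\quad\nu\Big(\bigcup_{v\in I}B(v,9r)\Big)\ge cr^{-2}.$$

By (9), greedy grouping finds at least $\lfloor cK(r)\rfloor$ disjoint sets of this kind in one class. If $U(r)\ge AZ$ with $A=5C_0$, there is at least one. Therefore

$$r^{-2}K(r)\le C(EN+r^{-2}),\qquad\text{and}\qquad U(r)\ge AZ\ \Longrightarrow\ EN\ge cr^{-2}.\tag{10}$$

It remains to prove $EN\ge cr_*^{-2}$. Lemma 4 and (10), applied at $r=16A\sqrt{k/n}$, give $EN\ge cn$. This suffices if $r_*\ge\epsilon n^{-1/2}$, where $\epsilon=1/(10\sqrt kA)$. Otherwise $U(r_*)=2Z$, and Lemma 3 gives

$$Z=U(r_*)-U(0)\le U(r_*/\epsilon)/A .$$

Apply (10) at $r=r_*/\epsilon$. ∎

## 7. Consequences for Model Choice

We now apply the results to several candidate models and evaluate the two complexities in examples.

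### 7.1 Bayes Factors and Posterior Model Probabilities

**Corollary 10.** *Consider $M$ models with atomless priors, evidences $Z_l>0$, profiles $a^{(l)}$ and complexities $\mathcal C_l$.*

1. *With $Ck^3T(\mathcal C_1+\mathcal C_2)$ expected draws, the Bayes factor $B=Z_1/Z_2$ can be estimated so that $\widehat B/B$ has exactly the $F(2T,2T)$ distribution. The lower bounds of Theorems 8 and 9 apply to the draws from each model made by any procedure that computes $B$ within a factor 2, in the sense of Section 2.2.*
2. *Under equal prior weights, an exact posterior draw of the model and its parameter has expected cost at most*
$$Ck^3(1+\ln M)\sum_l\Psi(a^{(l)})\big/\max_lZ_l .$$
3. *Suppose that, whatever the simulators, a rule selects a model with at least half the largest evidence with probability at least $3/4$. If $Z_1>2Z_l$ for all $l\ne1$, then it makes at least $c|a^{(l)}|/Z_1-n$ expected draws from each model $l\ne1$.*

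**Proof.** For part 1, take the ratio of two independent estimates from Theorem 5. Conversely, if one simulator is fixed and run privately, a procedure for $B$ becomes a procedure for the other evidence.

For part 2, apply Theorem 5 to the disjoint union of the parameter spaces. The entropy bound for mixtures gives $\Psi(\sum_la^{(l)})\le(1+\ln M)\sum_l\Psi(a^{(l)})$.

For part 3, apply Lemma 7 to model $l$, with $z=3Z_1$ and the event that model 1 is selected. ∎

Thus a badly misspecified candidate, whose own evidence is expensive to compute, does not make the choice expensive.

### 7.2 Examples

Let $\mathbf D$ be sampled from a distribution $P_o$ with positive entries. By Lemma 1, the event $D_{\rm JS}(Q,P_o)\le A/n$ has probability at least $1-2^{k-1}e^{-A}$. The following orders hold on this event for large $n$, with constants that depend on $A$ and on the model.

**Example 11.** Suppose that, for $t\ge1$,

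$$V(t):=\Pi\{D_{\rm JS}(P_o,P_\theta)\le1/t\}\asymp t^{-\lambda}\ln^{m-1}(et).$$

A regular model of dimension $d$ has $\lambda=d/2$ and $m=1$. For singular analytic models, $\lambda$ is the learning coefficient and $m$ its multiplicity (Watanabe, 2009).

The triangle inequality and the identity $\int e^{-tD_{\rm JS}(P_o,P_\theta)}d\Pi=\int_0^\infty e^{-y}V(t/y)\,dy$ give $R_t\asymp V(t)$ for $t\le n$. Also $Z\asymp V(n)$, since the two divergences are comparable near $P_o$. So $a_j\asymp2^{j(1-\lambda)}(j+1)^{m-1}$, and

$$\mathcal C\asymp\begin{cases}n,&\lambda<1,\\ n\ln n\,\ln\ln n,&\lambda=1,\\ n^\lambda/\ln^{m-1}n,&\lambda>1.\end{cases}$$

By (3), the zero-tolerance ABC considered by Corander et al. (2022) needs order $n^{\lambda+(k+1)/2}/\ln^{m-1}n$ draws for the same exact output.

**Example 12.** Let $\Theta=[0,1]^d$ have a prior density bounded above and below. Suppose that $h(P_\theta,P_{\theta'})\asymp\|\theta-\theta'\|$ and $P_o=P_{\theta_o}$. Let the known modulus $\varrho$ be a sufficiently large multiple of $\|\theta-\theta'\|^\beta$, with $0<\beta\le1$.

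For $n^{-1/2}\le r\le1$, the quantity $L_r(P_\theta)$ is of order one when $\|\theta-\theta_o\|\le cr$. It is at most $e^{-cn\|\theta-\theta_o\|^2}$ when $\|\theta-\theta_o\|\ge Cr$. Hence $U(n^{-1/2})\le CZ$, and Lemma 3 gives $r_*\asymp n^{-1/2}$. Moreover $1+K(r)\asymp r^d\min(n^{d/2},r^{-d/\beta})$. Maximizing in (8) gives

$$\mathcal C_\varrho\asymp n^{\,1+(1-\beta)(d-2)_+/2}.$$

A known Lipschitz bound therefore reduces the cost to that of one simulated data set, up to logarithmic factors, in every dimension. With one or two parameters, it saves at most logarithmic factors.

## 8. Discussion and Conclusions

For categorical simulators, Bayesian model choice can be carried out without a tolerance or an asymptotic penalty. Formula (2) gives the simulation cost of the evidence when no structure is known, and formula (8) gives it when a modulus of continuity is known. Both are functions of the individual simulator and data set.

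Some gaps remain. The dependence on $k$ is not optimized. When some observed frequencies are very small, Theorems 5 and 8 can differ by a factor $\ln\ln n$. Theorem 9 leaves a squared logarithm, and its lower bound requires the simulator to satisfy the modulus with a factor four to spare.

We have counted simulator draws and not arithmetic, and we report no numerical experiments. We have also assumed that observations can be simulated one at a time, without access to the simulator's random inputs. Such access, or known bounds on higher derivatives, would define further classes whose cost is open.

## Appendix A. Information and Cost of a Stopping Rule

Here $\min_iq_i\ge\gamma$, and constants depend only on $\gamma$. Let $\mathbf P_P$ be the law of an i.i.d. sequence from $P$. Let $\tau$ be a bounded stopping time, let $t_*\ge1$, and put $s=E_Q\min(\tau/t_*,1)$.

If $D_{\rm JS}(Q,P)\le1/t$, then by (1) the quantity $v=\sum_i(p_i-q_i)^2/q_i$ satisfies

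$$2D_{\rm JS}(Q,P)\le v\le8/(\gamma t).$$

So there is a constant $t^0$ such that $|p_i/q_i-1|\le1/10$ for all $i$ whenever $t\ge t^0$.

**Lemma A.1.** *If $t_*\ge t^0$ and $D_{\rm JS}(Q,P)\le1/t_*$, then $D_{\rm JS}(\mathbf P_P^\tau,\mathbf P_Q^\tau)\le Cs$.*

**Proof.** Let $\tau'=\tau\wedge\lceil t_*\rceil$, so that $E_Q\tau'\le2t_*s$. By (1) and Wald's identity,

$$h^2(\mathbf P_Q^{\tau'},\mathbf P_P^{\tau'})\le D_{\rm KL}(Q,P)\,E_Q\tau'\le Cs .$$

The event $B=\{\tau>\tau'\}$ is determined at time $\tau'$ and has $\mathbf P_Q(B)\le s$. The displayed bound then gives $\mathbf P_P(B)\le Cs$. Continuing from $\tau'$ to $\tau$ increases $h^2$ by at most $\mathbf P_P(B)+\mathbf P_Q(B)$. Apply (1) again. ∎

**Lemma A.2.** *Let $s>0$ and $\lambda_j=\inf_{P\in\mathcal S_j}E_P\tau/(st_j)$. There are constants $C_1,C_2$ such that*

$$\sum_{j\le J:\ t_j\le t_*}e^{-C_1\lambda_j}\le C_2 .$$

**Proof.** We show that, for every sufficiently large integer $m$, at most $Ce^{2m}$ of these indices have $\lambda_j<cm$. Summing over $m$ then proves the lemma with $C_1=3/c$.

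Put $S(x)=\mathbf P_Q(\tau>x)$, $u=2^{j-m}$, $w=2^{j+m}$ and $\epsilon=e^{-m}/256$. Discard the at most $C+2m$ indices with $t_j<t^0$, $j=J$ or $4^mt_j>t_*$. Discard also those for which

$$s/2\le S(w)\le ms\quad\text{and}\quad S(u)-S(w)>\epsilon S(u).$$

For each of the latter, the nondecreasing function $\min\{1,s/(2S(x))\}$ increases by more than $\epsilon/(2m)$ over $(u,w]$. These intervals cover each point at most $2m$ times, so there are at most $4m^2/\epsilon$ such indices. In total at most $Ce^{2m}$ indices are discarded.

Fix a remaining $j$ and $P\in\mathcal S_j$, so that $1/t_j\le v\le C/t_j$. We prove $E_P\tau\ge cmst_j$.

Let $\ell_t$ be the likelihood ratio of $P$ to $Q$ after $t$ draws, and let $\zeta$ be the first time at which $|\ell_t-1|>1/4$. We have $E_P\tau=E_Q\sum_{t<\tau}\ell_t$. Orthogonality of martingale increments gives

$$\mathbf P_Q(\zeta\le\tau)\le16v\,E_Q\sum_{t<\zeta\wedge\tau}\ell_t^2\le20v\,E_P\tau.\tag{A.1}$$

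Consequently,

$$E_Q(\tau\wedge w)\le E_Q(\tau\wedge\zeta)+w\mathbf P_Q(\zeta\le\tau)\le C2^mE_P\tau.\tag{A.2}$$

*Case 1: $S(w)<s/2$.* Since $s\le E_Q(\tau\wedge w)/t_*+S(w)$, we have $E_Q(\tau\wedge w)\ge4^mst_j/2$. Apply (A.2).

*Case 2: $S(w)>ms$.* Then $E_Q(\tau\wedge w)\ge msw$. Apply (A.2).

*Case 3: $S(w)\ge s/2$ and $S(u)-S(w)\le\epsilon S(u)$.* Suppose, for a contradiction, that $E_P\tau<ms/(16v)$. Let $u'=\lfloor u\rfloor$ and $w'=\lfloor m/v\rfloor$. For large $m$ we have $uv\le1/(160m)$ and $u'\le w'\le w$.

We have $\ell_\zeta\in[0.675,1.375]$. So if $\tau>u'$ and $\ell_{u'}\notin[1/2,2]$, then $\zeta\le\tau\wedge u'$ and $|\ell_{u'}/\ell_\zeta-1|>1/4$. Given the past at $\zeta$, this ratio has mean one and variance at most $e^{uv}-1\le2uv$. By Chebyshev's inequality and (A.1),

$$\mathbf P_Q\big(\tau>u',\ \ell_{u'}\notin[1/2,2]\big)\le32uv\cdot\tfrac54ms\le s/4\le S(u)/2 .$$

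The event $B=\{\tau>u',\ 1/2\le\ell_{u'}\le2\}$ therefore has $\mathbf P_P(B)\ge S(u)/4$. By the Cauchy–Schwarz inequality,

$$\mathbf P_P(B,\ \tau\le w')\le\big(E_Q\ell_{w'}^21_B\big)^{1/2}\big(\epsilon S(u)\big)^{1/2}\le\big(4e^mS(u)\big)^{1/2}\big(\epsilon S(u)\big)^{1/2}=S(u)/8 .$$

Hence $\mathbf P_P(\tau>w')\ge S(u)/8\ge s/16$. This gives $E_P\tau\ge(w'+1)s/16\ge ms/(16v)$, a contradiction. So $E_P\tau\ge ms/(16v)\ge cmst_j$ in this case too. ∎
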